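# Doubling the Features is Enough: A Simpler Proof that Sparsity Precludes Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Caramanis and Mannor proved that a learning algorithm which identifies redundant features cannot be uniformly stable. Their proof duplicates the features, designs an extra training sample, and shows that a particular solution stays optimal when this sample is added. We show that the last two steps are unnecessary: once the features are duplicated, adding or deleting *any* duplicated sample gives the same lower bound. The resulting proof of the bound does without one of the four original assumptions, and it applies unchanged to general loss functions. Examples show that each hypothesis it does use is indispensable.

**Index Terms**—Uniform Stability, Sparsity, Redundant Features, Lasso

## 1 Introduction

A linear learning algorithm turns a data matrix $A$ and a label vector $\mathbf b$ into a weight vector $\mathbf w$. One often wants the result to be *sparse*, as with Lasso [1], so that it involves few features. One also wants it to be *stable*, so that no single training sample matters much, since uniform stability yields generalization bounds [2].

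The no-free-lunch theorem of Xu, Caramanis and Mannor [3] says that these goals conflict. If an algorithm can always avoid using two identical features together, then, under four assumptions on how it ranks solutions, its uniform stability is no better than the largest error it can make on a test point with label zero. The same authors treat the special case of Lasso in [4, Section VI]. The effect of multiple minimizers on weaker, distribution-dependent notions of stability is studied in [5]. We know of no proof of the general theorem that differs from the one in [3].

That proof compares the data matrices

$$
(A,\ A)\qquad\text{and}\qquad\begin{pmatrix}A&A\\ \mathbf 0^\top&\mathbf z^\top\end{pmatrix}.
$$

The extra row destroys the duplication. An optimal solution for the second matrix therefore has to be carried over from the first, using an assumption on how the algorithm reacts to new samples. For general losses, [3] strengthens that assumption and adds an argument by contradiction.

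Here we keep the features duplicated in *both* data sets. Sparsity and symmetry then give the second data set its own optimal solution that ignores half of the features, and nothing more needs to be known about it. This removes the designed sample, the transfer of a solution between sample sizes, the assumption behind that transfer, and the separate argument for general losses. The steps we keep are due to [3]: duplicating features, exchanging identical columns, and lifting a solution from $m$ to $2m$ features. They are proved in full below.

Section 2 fixes the definitions and Section 3 proves the theorem. Section 4 covers general losses. Section 5 shows that no further hypothesis can be dropped, and Section 6 concludes.

**Notations:** Matrices are written in capitals and vectors in boldface. We write $(\mathbf v,\mathbf w)$ for the concatenation of two vectors, $(A,B)$ for two matrices placed side by side, and $\mathbf e_j$ for the $j$th standard basis vector. A sample is a pair $(y,\mathbf z)$ with label $y$ and feature vector $\mathbf z$.

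## 2 Setup and Assumptions

The setting is that of [3]. A data set $S=(\mathbf b,A)$ has one sample in each row. For every data set, with any number $d$ of features, an algorithm $\mathbb L$ specifies a transitive relation $\preceq_S$ on $\mathbb R^d$, where $\mathbf v\preceq_S\mathbf w$ means that $\mathbf w$ is ranked at least as high as $\mathbf v$. The set of *optimal* vectors is

$$
\mathbb L_S=\{\mathbf w:\ \mathbf v\preceq_S\mathbf w\ \text{ for all }\mathbf v\}.
$$

By transitivity, a vector ranked at least as high as an optimal vector is optimal. Except in Section 4, the loss is $l(\mathbf w,(y,\mathbf z))=|y-\mathbf z^\top\mathbf w|$.

**Assumption 1** ([3], same numbering): Whenever $\mathbf v\preceq_{(\mathbf b,A)}\mathbf w$, the following hold.

(i) If $v_j=w_j=0$, the comparison remains true when column $j$ of $A$ is replaced by any other vector.

(ii) If $y=\mathbf z^\top\mathbf w$, it remains true when the sample $(y,\mathbf z)$ is appended.

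(iii) It remains true when a zero column is appended to $A$ and a zero entry to both $\mathbf v$ and $\mathbf w$.

(iv) It remains true when the same permutation is applied to the columns of $A$ and to the entries of $\mathbf v$ and $\mathbf w$.

Since permuting entries is a bijection of $\mathbb R^d$, the operation in (iv) takes optimal vectors to optimal vectors.

**Definition 1** ([2], [3]): The *uniform stability* of $\mathbb L$ on a sample space $\mathcal Z$ is

$$
\beta_n(\mathbb L,\mathcal Z)=\sup\,|l(\mathbf w,s)-l(\mathbf w',s)|.
$$

The supremum is over all $S\in\mathcal Z^n$, all $S'$ obtained by deleting one sample from $S$, and all $\mathbf w\in\mathbb L_S$, $\mathbf w'\in\mathbb L_{S'}$ and $s\in\mathcal Z$. Statements about $\beta_1$ apply only if the empty data set is admitted.

As in [3], every optimal vector counts as a possible output. Example 5 shows that the theorem would be false if the algorithm were instead identified with one fixed rule for breaking ties.

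**Definition 2** ([3]): For $\mathcal Z=\mathcal Y\times\mathcal X$ with $0\in\mathcal Y$, the *pseudo maximal error* is

$$
\mathfrak b_n(\mathbb L,\mathcal Z)=\sup\{\,|\mathbf z^\top\mathbf w|:\ S\in\mathcal Z^n,\ \mathbf w\in\mathbb L_S,\ \mathbf z\in\mathcal X\,\}.
$$

We call $\mathbb L$ *nontrivial* if this is positive for some $n$. The algorithm that always outputs $\mathbf 0$ is perfectly stable, so, as in [3], the conclusion that stability does not tend to zero concerns nontrivial algorithms.

**Definition 3** ([3]): $\mathbb L$ *identifies redundant features* (is IRF) if every data set $(\mathbf b,A)$ has an optimal vector $\mathbf w$ with $w_iw_j=0$ whenever $i\ne j$ and columns $i$ and $j$ of $A$ are equal.

## 3 The Main Theorem

The following statement contains Theorem 1 of [3]. The construction there bounds the stability at sample size $n+1$. We obtain the bound at both $n$ and $n+1$.

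**Theorem 1:** Let $0\in\mathcal Y\subseteq\mathbb R$ and $\mathbf 0\in\mathcal X\subseteq\mathbb R^m$. Put $\mathcal Z=\mathcal Y\times\mathcal X$ and $\hat{\mathcal Z}=\mathcal Y\times\mathcal X\times\mathcal X$, and write $\beta_n=\beta_n(\mathbb L,\hat{\mathcal Z})$ and $\mathfrak b_n=\mathfrak b_n(\mathbb L,\mathcal Z)$. If $\mathbb L$ is IRF and satisfies Assumption 1(i), (iii) and (iv), then

$$
\beta_n\ge\mathfrak b_n\qquad\text{and}\qquad\beta_{n+1}\ge\mathfrak b_n. \tag{1}
$$

If $\mathbb L$ also satisfies (ii) and is nontrivial, then $\beta_n$ does not tend to zero.

*Proof:* For a data set $S=(\mathbf b,A)$ over $\mathcal Z$, let $\hat S=(\mathbf b,(A,A))$ be its *double*. By IRF, some optimal vector for $\hat S$ has a zero in each pair of positions $\{j,m+j\}$. The two columns of a pair are equal, so by (iv) exchanging their weights preserves optimality. Hence *every double has an optimal vector that vanishes on whichever half we choose.*

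Let $S\in\mathcal Z^n$, $\mathbf w\in\mathbb L_S$ and $\mathbf z\in\mathcal X$. Obtain $T$ from $S$ by deleting any sample (for $\beta_n$) or appending any sample of $\mathcal Z$ (for $\beta_{n+1}$). Choose

$$
(\mathbf v,\mathbf 0)\in\mathbb L_{\hat S},\qquad(\mathbf 0,\mathbf u)\in\mathbb L_{\hat T}.
$$

In the comparison $\mathbf v\preceq_S\mathbf w$, append $m$ zero columns by (iii) and overwrite them with $A$ by (i). This gives $(\mathbf v,\mathbf 0)\preceq_{\hat S}(\mathbf w,\mathbf 0)$, so $(\mathbf w,\mathbf 0)\in\mathbb L_{\hat S}$.

At the test point $(0,(\mathbf z,\mathbf 0))\in\hat{\mathcal Z}$, the vector $(\mathbf w,\mathbf 0)$ has loss $|\mathbf z^\top\mathbf w|$ and the vector $(\mathbf 0,\mathbf u)$ has loss $0$. Since $\hat S$ and $\hat T$ differ by one sample, taking the supremum over $S$, $\mathbf w$ and $\mathbf z$ proves (1).

Finally, under (ii), appending the sample $(0,\mathbf 0)$ keeps every optimal vector optimal. Thus $\mathfrak b_n$ is nondecreasing, and the last claim follows from (1). □

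The final paragraph replaces a remark that [3] makes before its theorem, where $\mathfrak b_n\ge\mathfrak b_1$ is obtained by repeating one sample $n$ times. That remark requires repetition to preserve the solution, whereas appending zeros needs only the stated assumptions.

## 4 Generalization to Arbitrary Loss

The two optimal vectors above were found without reference to the loss, so they serve for other losses too. Consider, as in [3],

$$
l(\mathbf w,(y,\mathbf z))=f_d(y,z_1w_1,\dots,z_dw_d),\qquad f_{d+1}(y,\mathbf t,0)=f_d(y,\mathbf t). \tag{2}
$$

In [3], $f_d$ is also required to be symmetric in its last $d$ arguments. We do not need this.

**Definition 4** ([3]): The pseudo maximal error for the loss $l$ is

$$
\hat{\mathfrak b}_n=\sup\{\,l(\mathbf w,s)-l(\mathbf 0,s):\ S\in\mathcal Z^n,\ \mathbf w\in\mathbb L_S,\ s\in\mathcal Z\,\}.
$$

For these losses, [3] replaces Assumption 1(ii) by the following condition. Again, our lower bound does not use it.

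**Assumption 2:** If $\mathbf v\preceq_S\mathbf w$ and $l(\mathbf w,s)\le l(\mathbf v,s)$, the comparison remains true when $s$ is appended to $S$.

**Theorem 2:** Let $\mathcal Z$ and $\hat{\mathcal Z}$ be as in Theorem 1, except that $\mathcal Y$ need only be nonempty, and let $l$ satisfy (2). If $\mathbb L$ is IRF and satisfies Assumption 1(i), (iii) and (iv), then $\beta_n\ge\hat{\mathfrak b}_n$ and $\beta_{n+1}\ge\hat{\mathfrak b}_n$. If Assumption 2 also holds and some $\hat{\mathfrak b}_k$ is positive, then $\beta_n$ does not tend to zero.

*Proof:* Let $S\in\mathcal Z^n$, $\mathbf w\in\mathbb L_S$ and $s=(y,\mathbf z)\in\mathcal Z$. Take $(\mathbf w,\mathbf 0)\in\mathbb L_{\hat S}$ and $(\mathbf 0,\mathbf u)\in\mathbb L_{\hat T}$ as before. By (2), their losses at $(y,(\mathbf z,\mathbf 0))$ are $l(\mathbf w,s)$ and $l(\mathbf 0,s)$, which proves the bounds. All vectors have the same loss on a sample $(y,\mathbf 0)$, so under Assumption 2 appending it preserves optimality. Hence $\hat{\mathfrak b}_n$ is nondecreasing, which gives the last claim. □

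This contains Theorem 2 of [3].

## 5 Discussion

The proofs are complete, and this section only examines their hypotheses. In all examples $m=1$, $\mathcal X=\mathcal Y=\{0,1\}$, and the loss is the absolute error. An algorithm given by an objective function ranks vectors by their objective values, smaller being better.

### 5.1 Hypotheses that are needed

Our proof of (1) uses IRF, (i), (iii) and (iv). For each of these we give an algorithm that violates both bounds in (1) while satisfying the other three hypotheses *and* (ii). Every proof of the original theorem must therefore use all four.

Given nonempty sets $W_d\subseteq\mathbb R^d$, the associated *constant algorithm* minimizes the function equal to $0$ on $W_d$ and to $1$ elsewhere. It ignores the data, so it satisfies (i) and (ii). Examples 1 to 3 are constant algorithms with $\mathfrak b_n=1$ and $\beta_n=0$ for all $n$.

*Example 1 (Without IRF):* Take $W_d=\{(1,\dots,1)\}$. Part (iv) is clear. Part (iii) holds because vectors ending in zero lie outside $W_{d+1}$ and are therefore tied.

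*Example 2 (Without (iii)):* Take $W_1=\{1\}$ and $W_d=\{\mathbf 0\}$ for $d\ge2$. Both (iv) and IRF are clear.

*Example 3 (Without (iv)):* Take $W_d=\{\mathbf e_1\}$. IRF is clear. Part (iii) holds because $(\mathbf w,0)\in W_{d+1}$ exactly when $\mathbf w\in W_d$.

*Example 4 (Without (i)):* Discard every sample with more than one nonzero feature, and minimize

$$
\|\mathbf w\|_2^2+\sum_{(y,\mathbf z)\text{ retained}}(y-\mathbf z^\top\mathbf w)^2 .
$$

Zero columns and permutations do not affect which samples are retained, so (iii) and (iv) hold. A sample fitted exactly by $\mathbf w$ adds zero to its objective and a nonnegative amount to that of any other vector, so (ii) holds. Two equal columns vanish on all retained samples and both receive weight zero, so the algorithm is IRF.

On our sample spaces the unique optimum is $w_j=p_j/(k_j+1)$, where $k_j$ counts the samples with $\mathbf z=\mathbf e_j$ and $p_j$ counts those among them with label $1$. Hence $\mathfrak b_n=n/(n+1)$. Deleting a sample $(y,\mathbf e_j)$ changes only $w_j$, to $w_j'=(p_j-y)/k_j\in[0,1]$, and

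$$
|w_j-w_j'|=\frac{|y-w'_j|}{k_j+1}\le\frac12 .
$$

Other deletions change nothing. Thus $\beta_n,\beta_{n+1}\le1/2<\mathfrak b_n$ for $n\ge2$.

### 5.2 Algorithms that are covered

*Example 5 (Sharpness and ties):* The constant algorithm with $W_d=\{\mathbf e_1,\dots,\mathbf e_d\}$ is IRF and satisfies all of Assumption 1. Its optimal vectors have losses in $\{0,1\}$ and $\mathfrak b_n=1$, so equality holds in (1). The rule that always returns $\mathbf e_1$ has the same pseudo maximal error but is perfectly stable. The theorem, here and in [3], is therefore a statement about the whole set of optimal vectors.

*Example 6 (Lasso with averaged loss):* Fix $0<\lambda<2$ and, on $n\ge1$ samples, minimize

$$
\tfrac1n\|A\mathbf w-\mathbf b\|_2^2+\lambda\|\mathbf w\|_1 .
$$

Parts (i), (iii) and (iv) are immediate. A minimizer exists by coercivity. Merging the weights of equal columns preserves $A\mathbf w$ and does not increase $\|\mathbf w\|_1$, so the algorithm is IRF, as in [3, Example 10].

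On the single sample $(1,1)$ the unique optimum is $1-\lambda/2$. After $(0,0)$ is appended, it is $\max(1-\lambda,0)$. So Assumptions 1(ii) and 2 both fail, and the theorems of [3] do not apply as stated to this normalization. Inequality (1) does apply. On $n$ copies of $(1,1)$ the optimum is $1-\lambda/2$, whence $\beta_n\ge1-\lambda/2$ for all $n\ge2$.

## 6 Conclusion

The lower bound of Xu, Caramanis and Mannor requires no knowledge of how an algorithm responds to a new sample. With duplicated features, a sparse and symmetric algorithm may use the first copy on one data set and the second copy on a neighbouring one. A test point supported on a single copy tells the two solutions apart. This gives the full bound, for every loss considered in [3], from four hypotheses of which none can be omitted.
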